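# Minimax Regret for Cascading Reinforcement Learning via Backward Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cascading reinforcement learning models a recommendation session in which a user scans a list, clicks on at most one item, and moves to a state that depends on the click. For $S$ states, $K$ arms, $H$ steps and $T$ episodes, Du, Srikant and Chen (2024) proved a regret bound with leading term $\widetilde O(H\sqrt{HSKT})$. They left open whether an efficient algorithm can reach the lower bound $\Omega(H\sqrt{SKT})$. We show that one can. Our polynomial-time algorithm, Monotone Optimistic Backward Planning (MOBP), has regret

$$\widetilde O\Big(H\sqrt{SKT}+H\min\big\{\sqrt{HST},\ HS^{2/3}T^{1/3},\ S^2K\big\}\Big)$$

for every list length. The leading term is optimal for all $S$, $K$ and $H$. When $K\ge H$, the bound is optimal up to logarithms for every $T$, with no burn-in. We also show that, for lists of at most $K/16$ items, the rate cannot be improved even if only the click probabilities are unknown.

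## 1. Introduction

Recommendation and advertising platforms usually show several items at once, and users read them from the top. Cascading bandits (Kveton et al. 2015) describe how a platform can learn from the resulting partial feedback. They treat each list in isolation, although a click often changes what the user wants next. Cascading reinforcement learning (CRL), introduced by Du et al. (2024), adds this effect. The user has a state, and the clicked item determines both the reward and the distribution of the next state.

The best known regret bound for CRL exceeds the lower bound by a factor $\sqrt H$. Three features of the model make the gap hard to close.

1. **Combinatorial Actions**: There are exponentially many lists. A separate confidence bound for each list is too expensive to compute.
2. **Two Kinds of Randomness**: Clicks and transitions are both random. A variance argument applied only to transitions leaves the click errors to accumulate over $H$ lists.
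3. **Data Shared Across Steps**: The same estimates are used at every step, so they are correlated with the value functions to which they are applied. The usual remedy is optimal only after about $S^3K$ episodes.

Our starting point is the work of Park and Jia (2025) on cascading bandits with heterogeneous rewards. They treat list positions as the steps of an absorbing Markov decision process (MDP) and plan backward through them. They then propagate estimation errors through the same recursion, which gives an error bound that does not grow with the list length.

We apply this idea inside every step of CRL, where the reward of an arm becomes its long-run value. In the recursion, an error in a click probability is multiplied by the *difference* between the values of clicking and of reading on. The same difference determines the variance that the click contributes to the episode's return. Clicks and transitions can therefore share one variance budget, which removes the factor $\sqrt H$.

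### 1.1. Contributions

- We propose **MOBP** and prove in Theorem 1 that its regret has leading term $\widetilde O(H\sqrt{SKT})$. The algorithm runs in polynomial time, and the bound does not involve the list length. This settles the question of Du et al. (2024).
- We show that the regret is at most $\widetilde O(H\sqrt{S(K+H)T})$ for **every** $T$. Thus there is no burn-in when the catalog is at least as large as the horizon. For smaller catalogs the burn-in is linear in $S$. To our knowledge, both statements are new even for ordinary time-homogeneous finite-horizon MDPs.
- We improve the leading term for finding an $\varepsilon$-optimal policy from $\widetilde O(H^3SK/\varepsilon^2)$ to $\widetilde O(H^2SK/\varepsilon^2)$ episodes (Corollary 1).
- We prove a matching **lower bound** for every list length $m$ (Theorem 2). For $m\le K/16$, it holds even when the transitions are known.

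## 2. Related Work

**Cascading bandits** were introduced by Kveton et al. (2015). Vial et al. (2022) and Liu et al. (2022) used variance-aware confidence intervals to remove the polynomial dependence on the list length. With heterogeneous rewards, the best list can be found by sorting and dynamic programming (Aggarwal et al. 2008, Kempe and Mahdian 2008). Chen et al. (2020) and Park and Jia (2025) study learning with such rewards, and Wang (2026) treats the related prophet problem under prefix feedback. In these models a click does not affect the user's response to later lists.

**Tabular reinforcement learning** supplies several of our tools. The total-variance argument follows Azar et al. (2017) and Zanette and Brunskill (2019). The monotone bonus and doubling schedule come from Zhang et al. (2021), whose bound for time-homogeneous MDPs is $\widetilde O(H\sqrt{SKT}+HS^2K)$ in our notation.

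Zhang et al. (2024a) obtained $\widetilde O(\sqrt{H^3SKT})$ without burn-in by keeping separate data for each step. This is optimal for step-dependent dynamics, but loses $\sqrt H$ for homogeneous ones. We borrow their idea of a single union bound for the sum of deviations over all state–action pairs. We apply it to a cover of value arrays, using chaining (Dudley 1967). Zhang et al. (2024b) previously exploited the slow variation of values across steps, in linear MDPs.

The closest work is Du et al. (2024). Their algorithm, CascadingVI, passes optimistic click probabilities and item values to a sorting-based planner called BestPerm. Our planner is essentially the same. Their analysis bounds the click and transition bonuses separately, which costs $\sqrt H$. What we add is a joint analysis at the level of list positions, and a clipped value update that lets us control the burn-in.

## 3. Problem Setting

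We call the platform the *learner* and each item an *arm*.

### 3.1. Problem Formulation

There are $S$ states and $K$ arms. A null arm $0$ stands for the absence of a click. Each of $T$ episodes starts in a fixed state $s_1$ and lasts $H$ steps.

In state $s$, the learner shows a list $A=(k_1,\dots,k_{|A|})$ of distinct arms, with $1\le |A|\le m$. The user examines them in order, clicks on $k_i$ with probability $q(s,k_i)$, and stops at the first click. Let $k$ be the clicked arm, with $k=0$ if there is none. The learner earns $e(s,k)$, where $e(s,0)=0$, and the next state is drawn from $p_{s,k}$. The learner observes the examined positions, the click and the next state. Both $q$ and $p$ are unknown.

When $m=1$ and $q\equiv1$, this is an ordinary MDP with $K$ actions.

### 3.2. MDP Representation

#### 3.2.1. Value of a List

Given click probabilities $q(\cdot)$ and weights $w(0),\dots,w(K)$, define

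$$u_{|A|+1}=w(0),\qquad u_i=q(k_i)w(k_i)+\big(1-q(k_i)\big)u_{i+1},\qquad f(A;q,w)=u_1. \tag{1}$$

The value $f$ is a convex combination of the weights, so it is nondecreasing in $w$.

#### 3.2.2. State-Value Functions

A policy $\pi$ assigns a list to every step and state. All value functions use the scaled reward $r=e/H$. We write $pv$ for the mean of $v$ under $p$. The optimal values satisfy $V^*_{H+1}=0$ and

$$w^*_h(s,k)=r(s,k)+p_{s,k}V^*_{h+1},\qquad V^*_h(s)=\max_A f\big(A;q(s,\cdot),w_h^*(s,\cdot)\big).$$

The value $V_h^\pi$ is defined in the same way, using the lists of $\pi$.

#### 3.2.3. Performance Metric

**Definition 1.** If $\pi_t$ is the policy of episode $t$, the regret in the original reward units is

$$\operatorname{Regret}(T)=H\sum_{t=1}^T\big(V_1^*(s_1)-V_1^{\pi_t}(s_1)\big).$$

## 4. Algorithm: MOBP

MOBP performs two nested backward passes, one over steps and one over list positions. Its two components are described in the subsections below.

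**Algorithm 1: Monotone Optimistic Backward Planning**

Set $\bar V^0_h\equiv1$ for all $h$. For $t=1,\dots,T$:

1. Compute the estimates and click intervals of Section 4.2. Set $\bar V^t_{H+1}\equiv0$.
2. For $h=H,\dots,1$ and each state $s$, run Algorithm 2 with the click intervals of $s$ and the weights $w^t[\bar V^t_{h+1}](s,\cdot)$ from (3). Let $\pi_{t,h}(s)$ be the returned list and $u$ its value. Set
$$\bar V^t_h(s)=\min\big\{u,\ \bar V^{t-1}_h(s),\ \bar V^t_{h+1}(s)+1/H\big\}. \tag{2}$$
3. Run $\pi_t$ for one episode and record the observations.

### 4.1. Backward Planning Within a List

**Algorithm 2: Optimistic List Planning**

The input consists of weights $w$ and intervals $[q^-(k),q^+(k)]$.

1. If $w(k)<w(0)$ for all $k\in[K]$, set $\tilde q=q^-$ and choose the one-arm list maximizing $f(\cdot\,;\tilde q,w)$.
2. Otherwise set $\tilde q=q^+$. Sort the arms with $w(k)\ge w(0)$ by decreasing weight, as $k_1,\dots,k_N$. Set $W(N+1,\cdot)=W(\cdot,0)=w(0)$. For $i=N,\dots,1$ and $j\in[m]$, compute
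$$W(i,j)=\max\big\{W(i+1,j),\ \tilde q(k_i)w(k_i)+(1-\tilde q(k_i))W(i+1,j-1)\big\}.$$
Choose the list attaining $W(1,m)$, resolving ties in favor of inclusion.
3. Return the list $A$ and its value $f(A;\tilde q,w)$.

**Proposition 1 (Exact Optimistic Planning).** *The pair $(A,\tilde q)$ maximizes $f(A';q',w)$ over all feasible lists $A'$ and all $q'$ in the given intervals. If $u_i$ are the values (1) for $(A,\tilde q)$, then for every such $q'$ and every position $i$ of $A$,*

$$\big(\tilde q(k_i)-q'(k_i)\big)\big(w(k_i)-u_{i+1}\big)\ge0.$$

### 4.2. Upper Confidence Bounds

We call each unknown distribution a *source*. There is a click source on $\{0,1\}$ for each $(s,k)$ with $k\ge1$, and a transition source for each $(s,k)$ with $k\ge0$. For $\delta\in(0,1)$, put

$$M=S(2K+1),\qquad J=\lfloor\log_2(HT)\rfloor+1,\qquad L=\ln\frac{12MJ^2(H+S)T}{\delta}.$$

Thus $M$ is the number of sources.

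Let $n_t(x)$ be the largest power of two not exceeding the number of observations of source $x$ before episode $t$, or zero if there are none. For $n=n_t(x)\ge1$, let $\hat p_x$ be the empirical distribution of the first $n$ observations. Let $\hat\sigma_x(v)$ be the standard deviation of $v$ under $\hat p_x$, and define

$$B_x(v)=\max\big\{3\hat\sigma_x(v)\sqrt{L/n},\ 12L/n\big\}.$$

For a click source with empirical mean $\hat q$, the interval is $[\hat q-B_x(\mathrm{id}),\hat q+B_x(\mathrm{id})]\cap[0,1]$. For the transition source $x$ of $(s,k)$, the weight is

$$w^t[v](s,k)=\min\big\{1,\ r(s,k)+\hat p_xv+B_x(v)\big\}. \tag{3}$$

If $n=0$, the interval is $[0,1]$ and the weight is $1$.

Planning takes $O(HSK(S+m+\log K))$ operations per episode. The update (2) gives the values the following shape, whatever the data.

**Proposition 2 (Monotonicity in Episodes and Horizon).** *The map $v\mapsto w^t[v]$ is nondecreasing on $[0,1]^S$. For all $t\in[T]$ and $h\in[H]$,*

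$$0\le\bar V^t_h\le\bar V^{t-1}_h\le1,\qquad 0\le\bar V^t_h-\bar V^t_{h+1}\le1/H.$$

## 5. Regret Analysis of MOBP

### 5.1. Assumptions

**(A1) Bounded rewards.** The rewards $e(s,k)\in[0,1]$ are known.

**(A2) Independent, homogeneous responses.** Every click decision and transition is a fresh draw from its source. The sources do not depend on the step or episode.

**Remark 1.** We need no margin condition and no lower bound on the click probabilities.

### 5.2. Regret Bound of MOBP

**Theorem 1 (Regret Bound of MOBP).** *Under (A1)–(A2), there is a universal constant $C$ such that, with probability at least $1-\delta$,*

$$\operatorname{Regret}(T)\le CL^2H\Big(\sqrt{SKT}+\min\big\{\sqrt{HST},\ HS^{2/3}T^{1/3},\ S^2K\big\}\Big).$$

*In particular, the regret is $\widetilde O(H\min\{T,\sqrt{SKT}\})$ whenever*

$$K\ge H\qquad\text{or}\qquad T\ge\min\{SH^6/K^3,\ S^3K\}. \tag{4}$$

**Corollary 1 (Best Policy Identification).** *For $\varepsilon\in(0,H]$, one can find, with probability at least $1-\delta$, a policy satisfying $H(V_1^*(s_1)-V_1^\pi(s_1))\le\varepsilon$. The number of episodes is*

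$$\widetilde O\Big(\frac{H^2SK}{\varepsilon^2}+\min\Big\{\frac{H^3S}{\varepsilon^2},\ \frac{H^3S}{\varepsilon^{3/2}},\ \frac{HS^2K}{\varepsilon}\Big\}\Big).$$

Here $\widetilde O$ hides polylogarithmic factors in the parameters, including $1/\delta$.

### 5.3. Proof Outline

Fix an episode and its policy $\pi$, and omit the index $t$. We expand the episode into a Markov chain in which each move draws from exactly one source.

- A **display node** $(h,s,i)$ examines the $i$th arm $k_i$ of $\pi_h(s)$. A click leads to the exit node $[h,s,k_i]$. Otherwise the chain moves to $(h,s,i+1)$, or to $[h,s,0]$ if the list has ended.
- An **exit node** $[h,s,k]$ pays $r(s,k)$ and moves to $(h+1,s',1)$ with $s'\sim p_{s,k}$.

The nodes $(H+1,s,1)$ are terminal. Write $P$ for the true kernel, $r(z)$ for the reward at node $z$, and $\sigma_z(G)$ for the standard deviation of $G$ at the successor of $z$. The path is $Z_0=(1,s_1,1),Z_1,\dots,Z_\kappa$, where $Z_\kappa$ is terminal. It contains exactly $H$ exit nodes.

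We use three functions on the nodes. Each takes values in $[0,1]$ and vanishes at terminal nodes.

- $U^\pi$ is the true expected remaining reward.
- $U^*$ equals $V^*_h(s)$ at $(h,s,1)$ and $w_h^*(s,k)$ at $[h,s,k]$. At the other display nodes it follows (1) with the true click probabilities.
- $\bar U$ equals $\bar V_h(s)$ at $(h,s,1)$ and $w[\bar V_{h+1}](s,k)$ at $[h,s,k]$. At the other display nodes it follows (1) with the planner's $\tilde q$.

At nonterminal nodes, $U^\pi=r+PU^\pi$ and $U^*\ge r+PU^*$. Hence $U^\pi\le U^*$. The error at a node is

$$\xi=\bar U-r-P\bar U.$$

The first lemma bounds click errors by the standard deviation of the *value*. The event $\mathcal E_1$ is defined in Appendix C and has probability at least $1-\delta/3$.

**Lemma 1 (Per-Position Error).** *On $\mathcal E_1$, we have $U^*\le\bar U$. At every display node $z$ whose source has $n=n_t(x)\ge1$,*

$$\xi(z)\le6\sigma_z(\bar U)\sqrt{L/n}+24L/n.$$

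The second lemma sums such errors along the path. It plays the role of the horizon-free bound of Park and Jia (2025, Lemma 2). Their geometric series needs a positive lower bound on the estimated click probabilities, and we replace it by a variance identity.

**Lemma 2 (Length-Free Error Bound).** *Suppose $U^*\le\bar U$. Let $0\le\alpha\le\beta\le\infty$ be functions on the nonterminal nodes, and let $\iota$ be the indicator of exit nodes. Suppose that, wherever $\beta(z)<\infty$,*

$$\xi(z)\le c\Big[\sqrt{\alpha(z)}\Big(\sigma_z(\bar U)+\frac{\iota(z)}{\sqrt H}\Big)+\sqrt{\beta(z)}\,\sigma_z(\bar U-U^*)+\beta(z)+\frac{\iota(z)}{HT}\Big]. \tag{5}$$

*Put $a=\mathbb E\min\{1,\sum_{\ell<\kappa}\alpha(Z_\ell)\}$ and $b=\mathbb E\min\{1,\sum_{\ell<\kappa}\beta(Z_\ell)\}$. Then, for a constant $c'$ depending only on $c$,*

$$V_1^*(s_1)-V_1^\pi(s_1)\le c'\big(\sqrt a+b+1/T\big).$$

At exit nodes, $\bar V_{h+1}$ depends on the transition data. We handle this by covering every value array that the algorithm could produce. Call an array $v=(v_h^t(s))$, with $t\in[T]$ and $2\le h\le H+1$, *regular* if it lies in $[0,1]$, is nonincreasing in $t$, and changes by at most $1/H$ between consecutive steps. By Proposition 2, $\bar V$ is regular.

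**Lemma 3 (Cover of Regular Arrays).** *For each integer $d\ge0$, there is a rounding map $v\mapsto[v]_d$ that acts on each episode separately and has entries in $[0,1]$. On regular arrays it satisfies $\|v-[v]_d\|_\infty\le2^{1-d}$ and takes at most $(T+1)^{E_d}$ values, where*

$$E_d=S\,2^d\min\{2^d,H\}.$$

The exponent does not involve $K$, and we pay it once for all sources together. This is why the term $\sqrt{HST}$ in Theorem 1 has no factor $K$. Appendices C and D give the proofs.

## 6. Lower Bound

### 6.1. Regret Bound for Any Learner

**Theorem 2 (Minimax Lower Bound).** *Let $S\ge4$, $K\ge16$, $H\ge3$, $1\le m\le K$ and $T\ge1$. There is a distribution over instances such that every policy $\pi$ selected from at most $T$ episodes of data satisfies*

$$H\,\mathbb E\big[V_1^*(s_1)-V_1^\pi(s_1)\big]\ge\frac{H}{1536}\min\big\{1,\sqrt{SK/T}\big\}.$$

*Consequently, every learner has expected regret at least $\frac H{1536}\min\{T,\sqrt{SKT}\}$ on some instance. If $m\le K/16$, the instances differ only in their click probabilities.*

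### 6.2. Proof Outline

The first step sends the user to a random test state, where one list decides whether the remaining steps are rewarded. About $m$ arms in each test state have slightly higher click probabilities, and $T$ episodes are too few to locate them. This combines the layout of Dann and Brunskill (2015) with click probabilities of order $1/m$, as in Vial et al. (2022). Appendix E gives the proof.

## 7. Conclusion

Planning and analyzing a cascade position by position removes the $\sqrt H$ gap in CRL. Under (4) and the size conditions of Theorem 2, the minimax regret is $\widetilde\Theta(H\min\{T,\sqrt{SKT}\})$ for every list length, and MOBP attains it in polynomial time. We do not determine the burn-in completely. When $K<H$ and $T$ is below both thresholds in (4), our bounds can differ by a factor of up to $\widetilde O(\sqrt{H/K})$.

## Appendix A: Notation Summary

| Symbol | Description |
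|---|---|
| $S,K,m,H,T$ | States, arms, maximum list length, steps, episodes |
| $M,J,L$ | Number of sources, number of sample sizes, confidence logarithm |
| $n_t(x)$ | Number of samples of source $x$ used in episode $t$ |
| $\sigma,\hat\sigma$ | True and empirical standard deviations |
| $\bar U,U^*,U^\pi$ | Values on the expanded chain |
| $\xi$ | Error at a node |
| $[v]_d,\ E_d$ | Rounded array and its covering exponent |
| $\lesssim$ | Inequality up to a universal constant |

## Appendix B: Proof of Propositions

*Proof of Proposition 1.* Fix a list and probabilities $q'$. For adjacent arms $k,k'$, the value with $k$ first minus the value with $k'$ first equals the probability of reaching them times

$$q'(k)q'(k')\big(w(k)-w(k')\big).$$

Sorting by decreasing weight therefore cannot lower the value.

Suppose some arm has weight at least $w(0)$. In the sorted list, the arms of weight below $w(0)$ form a suffix, and deleting them cannot lower the value. The remaining list, which may be empty, satisfies $w(k_i)\ge u_{i+1}$ for any click probabilities. Raising each probability to $q^+$ therefore cannot lower the value either.

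The recursion for $W$ maximizes over all such sorted lists of length at most $m$. Its output is nonempty: if no earlier candidate was included, including the last one gives at least $w(0)$. Both factors in the claimed product are nonnegative.

Suppose instead that all arms have weight below $w(0)$. Then $u_2\le w(0)$, so every list has value at most $w(0)-q^-(k_1)(w(0)-w(k_1))$. The first case of the algorithm attains the largest of these bounds. Both factors in the product are now nonpositive. ∎

*Proof of Proposition 2.* The first claim is trivial for $n=0$. Otherwise put $\gamma=\sqrt{L/n}$ and vary one coordinate $v(y)$. The set where $\hat\sigma(v)\le4\gamma$ is an interval, by convexity. On it, $\hat pv+B(v)$ has slope $\hat p(y)$. Outside it, the slope is

$$\hat p(y)\Big(1+3\gamma\frac{v(y)-\hat pv}{\hat\sigma(v)}\Big)\ge\frac{\hat p(y)}4.$$

The function is continuous, so it is nondecreasing.

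All remaining inequalities except $\bar V^t_{h+1}\le\bar V^t_h$ follow directly from (2). For that one, use induction on $t$ and backward induction on $h$. It holds at $h=H$. By Proposition 1 and the first claim, the planner's value is a nondecreasing function of the next value vector, and this function is the same at every step. Thus each of the three terms in (2) at step $h+1$ is at most the corresponding term at step $h$. ∎

## Appendix C: Preparatory Lemmas

Each source is sampled at most once per step. We may therefore generate in advance an independent tape of $HT$ i.i.d. draws for each source, and let the process read the tapes in order.

Let $\hat p$ be the empirical distribution of $n$ draws from $p$, and let $v$ take values in an interval of length one. We call $\hat p$ **$u$-accurate for $v$** if

$$|(\hat p-p)g|\le\sigma(g)\sqrt{2u/n}+u/n\qquad\text{for both }g=v\text{ and }g=(v-pv)^2. \tag{6}$$

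By Bernstein's inequality, this fails with probability at most $4e^{-u}$ for fixed $v$. The condition is closed and monotone in $u$, and it holds at $u=n$. So there is a least $u\ge0$ for which it holds.

**Lemma 4 (Consequences of Accuracy).** *If $\hat p$ is $u$-accurate for $v$ and $\gamma=\sqrt{u/n}$, then*

$$\hat\sigma(v)\le\sigma(v)+\gamma,\qquad |(\hat p-p)v|\le\max\{3\hat\sigma(v)\gamma,12\gamma^2\},\qquad |(\hat p-p)v|\le2\gamma.$$

*Proof.* Write $\sigma=\sigma(v)$, $\hat\sigma=\hat\sigma(v)$ and $g=(v-pv)^2$. Since $0\le g\le1$, we have $\sigma(g)\le\sigma$. Hence both $|\hat pg-\sigma^2|$ and $|(\hat p-p)v|$ are at most $\sqrt2\sigma\gamma+\gamma^2$. The identity

$$\hat\sigma^2=\hat pg-\big((\hat p-p)v\big)^2$$

gives the first claim.

Because $|(\hat p-p)v|\le1$, the identity also gives $\hat\sigma^2\ge\sigma^2-2\sqrt2\sigma\gamma-2\gamma^2$. Thus $\sigma\le\hat\sigma+(2+\sqrt2)\gamma$, and

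$$|(\hat p-p)v|\le\sqrt2\hat\sigma\gamma+6\gamma^2.$$

This implies the second claim. The third is trivial for $\gamma\ge1$, and follows from $\sigma\le1/2$ otherwise. ∎

Let $\mathcal E_1$ be the event that, for every source and every $0\le j<J$, the empirical distribution of the first $2^j$ draws is $L$-accurate for the following functions:

- the identity, for a click source;
- $V_2^*,\dots,V^*_{H+1}$ and the $S$ indicators of single states, for a transition source.

A union bound gives $\mathbb P(\mathcal E_1^c)\le4MJ(H+S)e^{-L}\le\delta/3$.

On $\mathcal E_1$, consider a transition source and any $g$ with range in an interval of length one. By Cauchy–Schwarz,

$$|(\hat p-p)g|\le\sum_y\Big(\sqrt{2p(y)L/n}+L/n\Big)|g(y)-pg|\le\sigma(g)\sqrt{2SL/n}+SL/n. \tag{7}$$

Thus $\hat p$ is $SL$-accurate for all such functions at once.

**Lemma 5 (Optimism).** *On $\mathcal E_1$, every click interval contains the true probability. Moreover, $w^t[\bar V^t_{h+1}]\ge w_h^*$ and $\bar V^t_h\ge V_h^*$ for all $t$ and $h$.*

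*Proof.* The first claim follows from Lemma 4. For the others, use induction on $t$ and backward induction on $h$. By Proposition 2, Lemma 4 and $w_h^*\le1$,

$$w^t[\bar V^t_{h+1}]\ge w^t[V^*_{h+1}]\ge w_h^*.$$

By Proposition 1, the first term in (2) is at least $V_h^*(s)$. So is the second, by induction.

The true Bellman operator is monotone, commutes with adding constants, and is the same at every step. Applying it repeatedly to $V_H^*\le V^*_{H+1}+1/H$ gives $V_h^*\le V_{h+1}^*+1/H$. Hence the third term is also at least $V_h^*(s)$. ∎

*Proof of Lemma 1.* Let $z^+$ and $z^-$ be the successors of a display node $z$ with and without a click. Recursion (1) gives

$$\xi(z)\le(\tilde q-q)\big(\bar U(z^+)-\bar U(z^-)\big). \tag{8}$$

Equality holds except possibly at the first position, where (2) may lower $\bar U$. By Proposition 1, $\xi\ge0$ at all later positions.

Lemma 5 gives $\bar U\ge U^*$ at exit nodes and first positions. At later positions, backward induction along the list gives $\bar U\ge P\bar U\ge PU^*=U^*$.

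Both $q$ and $\tilde q$ lie in the click interval. By Lemma 4,

$$|\tilde q-q|\le2B_x(\mathrm{id})\le6\sqrt{q(1-q)L/n}+24L/n.$$

Substitute this into (8), and use $\sigma_z(\bar U)=\sqrt{q(1-q)}\,|\bar U(z^+)-\bar U(z^-)|$. ∎

*Proof of Lemma 2.* Let $\tau$ be the first $\ell<\kappa$ with $\sum_{\ell'\le\ell}\beta(Z_{\ell'})>1$, and put $\tau=\kappa$ if there is none. This is a bounded stopping time. Write

$$\langle g\rangle=\mathbb E\sum_{\ell<\tau}g(Z_\ell).$$

Then $\langle\alpha\rangle\le a\le b$, $\langle\beta\rangle\le b$, $\langle\iota\rangle\le H$ and $\mathbb P(\tau<\kappa)\le b$. For any function $G$ on the nodes, optional stopping gives

$$\langle PG-G\rangle=\mathbb EG(Z_\tau)-G(Z_0). \tag{9}$$

Put $\Delta=b+\langle\xi_+\rangle$, where $\xi_+=\max\{\xi,0\}$. Let $G$ be either $\bar U-U^\pi$ or $\bar U-U^*$. In both cases $0\le G\le1$, $G$ vanishes at terminal nodes, and $G-PG\le\xi_+$. Thus (9) gives $G(Z_0)\le\Delta$. In particular,

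$$V_1^*(s_1)-V_1^\pi(s_1)\le\Delta.$$

Next, at each nonterminal node,

$$\sigma(G)^2=\big(P(G^2)-G^2\big)+(G-PG)(G+PG)\le P(G^2)-G^2+2\xi_+.$$

Applying (9) to $G^2$ yields $\langle\sigma(G)^2\rangle\le2\Delta$.

The martingale differences $U^\pi(Z_{\ell+1})-PU^\pi(Z_\ell)$, for $\ell<\kappa$, sum to the scaled return minus its mean. The scaled return lies in $[0,1]$, so $\langle\sigma(U^\pi)^2\rangle\le1$.

The right side of (5) is nonnegative, so it also bounds $\xi_+$. Use $\sigma(\bar U)\le\sigma(U^\pi)+\sigma(\bar U-U^\pi)$ and apply Cauchy–Schwarz to obtain

$$\Delta\le b+c\Big[2\sqrt a+\sqrt{2a\Delta}+\sqrt{2b\Delta}+b+1/T\Big].$$

Since $a\le b$ and $2c\sqrt{2b\Delta}\le\Delta/2+4c^2b$, the claim follows. ∎

*Proof of Lemma 3.* Split the $H$ step indices into consecutive blocks of length $\lceil H2^{-d}\rceil$, with the last block possibly shorter. There are at most $\min\{2^d,H\}$ blocks. Replace each entry by the entry at the first step of its block, and round down to a multiple of $2^{-d}$. Each operation changes it by at most $2^{-d}$.

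For a fixed state and block, the result is nonincreasing in $t$. It is determined by the number of episodes in which it is at least each of the $2^d$ positive grid values. This leaves at most $(T+1)^{2^d}$ possibilities per state and block. ∎

For the rest of the analysis, fix a deterministic integer $0\le d_0\le2J$ such that

$$\eta:=2^{-d_0}\le H^{-1/2}.$$

The algorithm does not use $d_0$. For a regular array $v$, define

$$\varphi_{d_0}=\frac{[v]_{d_0}-V^*}{2},\qquad \varphi_d=\frac{2^d}{12}\big([v]_d-[v]_{d-1}\big)\quad(d_0<d\le2J).$$

Each $\varphi_d$ consists of $HT$ functions of the state, with values in $[-1/2,1/2]$. For a transition source $x$, let $\Lambda_{x,j,d}(v)$ be the least $u$ such that the empirical distribution of its first $2^j$ draws is $u$-accurate for all these functions. Set $\Lambda_{x,j,d}=0$ for click sources.

**Lemma 6 (Joint Accuracy of All Sources).** *There is an event $\mathcal E_2$ of probability at least $1-\delta/3$ on which, for every regular $v$, every $0\le j<J$ and every $d_0\le d\le2J$,*

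$$\sum_x\Lambda_{x,j,d}(v)\le4L(M+E_d).$$

*Proof.* Fix $j$ and $d$. By Lemma 3, $\varphi_d$ ranges over a deterministic set of at most $(T+1)^{2E_d}$ arrays. Fix one of them. The variables $\Lambda_{x,j,d}$ then depend on different tapes, so they are independent. Each satisfies

$$\mathbb P(\Lambda_{x,j,d}>u)\le4HTe^{-u}.$$

Each is therefore stochastically dominated by $\ln(4HT)$ plus a standard exponential variable, which gives $\mathbb Ee^{\Lambda_{x,j,d}/2}\le4\sqrt{HT}$.

Apply Markov's inequality to the product, and take a union bound over the arrays, $j$ and $d$. With probability at least $1-\delta/3$, every sum is at most

$$2\Big[M\ln(4\sqrt{HT})+2E_d\ln(T+1)+\ln\frac{3J(2J+1)}\delta\Big].$$

Each logarithm is at most $L$. ∎

Now take $v=\bar V$. For a transition source with $n_t(x)=2^j$, let $\lambda_{t,x,d}$ be the least $u$ such that $\hat p_x$ is $u$-accurate for the $H$ functions of $\varphi_d$ belonging to episode $t$. Rounding acts on each episode separately, so this quantity is determined by the true model and the data before episode $t$. Also,

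$$\lambda_{t,x,d}\le\Lambda_{x,j,d}(\bar V).$$

Put $\lambda_{t,x,d}=0$ for click sources. For a node with source $x$, define

$$\mu_{t,x}=\Big(\sum_{d=d_0}^{2J}2^{-d}\sqrt{\lambda_{t,x,d}}\Big)^2,\qquad \alpha_t=\frac{L+H\mu_{t,x}}{n_t(x)},\qquad \beta_t=\alpha_t+\frac{\lambda_{t,x,d_0}}{n_t(x)}. \tag{10}$$

If $n_t(x)=0$, put $\alpha_t=\beta_t=\infty$.

**Lemma 7 (Error at Every Node).** *On $\mathcal E_1$, condition (5) holds in every episode with the functions (10) and a universal constant $c$.*

*Proof.* Lemma 1 covers display nodes. Consider an exit node of step $h$ with $n\ge1$. Write $v=\bar V^t_{h+1}$, $v^*=V^*_{h+1}$ and $D=v-v^*$, and suppress the indices $t,x,h$. Then

$$\xi\le(\hat p-p)v+B(v),$$

and

$$v=v^*+2\varphi_{d_0}+12\sum_{d>d_0}2^{-d}\varphi_d+\big(v-[v]_{2J}\big).$$

By Lemma 3, $2\sigma(\varphi_{d_0})\le\sigma(D)+2\eta$. Apply (6) to the first two terms, the last inequality of Lemma 4 to the sum, and Lemma 3 to the remainder. This gives

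$$(\hat p-p)v\le\sigma(v^*)\sqrt{\frac{2L}n}+\sigma(D)\sqrt{\frac{2\lambda_{d_0}}n}+\frac{L+2\lambda_{d_0}}n+24\sqrt{\frac\mu n}+\frac4{HT}.$$

The term $2\eta\sqrt{2\lambda_{d_0}/n}$ has been included in $24\sqrt{\mu/n}$.

For the bonus, $B(v)\le3\hat\sigma(v)\sqrt{L/n}+12L/n$. Lemmas 3 and 4 give

$$\hat\sigma(v)\le\hat\sigma(v^*)+2\hat\sigma(\varphi_{d_0})+2\eta\le\sigma(v^*)+\sigma(D)+4\eta+\sqrt{L/n}+2\sqrt{\lambda_{d_0}/n}.$$

Now use $\sigma(v^*)\le\sigma(v)+\sigma(D)$, $\eta\le H^{-1/2}$, $L/n\le\alpha\le\beta$, $\mu/n\le\alpha/H$ and $\lambda_{d_0}/n\le\beta$. We obtain

$$\xi\lesssim\sqrt\alpha\big(\sigma(v)+H^{-1/2}\big)+\sqrt\beta\,\sigma(D)+\beta+\frac1{HT}.$$

At an exit node, $\sigma(v)=\sigma_z(\bar U)$ and $\sigma(D)=\sigma_z(\bar U-U^*)$. This is (5). ∎

## Appendix D: Total Regret of MOBP

*Proof of Theorem 1.* Along the path actually followed in episode $t$, define

$$X_t=\min\Big\{1,\sum_{\ell<\kappa}\alpha_t(Z_\ell)\Big\},\qquad Y_t=\min\Big\{1,\sum_{\ell<\kappa}\beta_t(Z_\ell)\Big\}.$$

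Let $a_t$ and $b_t$ be their expectations given the earlier episodes. These are the quantities $a$ and $b$ of Lemma 2 for the plan of episode $t$.

Lemma 2 is a deterministic statement about a plan and the true model. Its hypotheses hold on $\mathcal E_1$ by Lemmas 1 and 7. On that event, Cauchy–Schwarz gives

$$\operatorname{Regret}(T)/H\lesssim\sqrt{T\sum_ta_t}+\sum_tb_t+1. \tag{11}$$

**From expectations to observed sums.** Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\sum_{t'\le t}(b_{t'}/2-Y_{t'})$ is a supermartingale. The same holds for $a_t$ and $X_t$. Thus, on an event $\mathcal E_3$ of probability at least $1-\delta/3$,

$$\sum_ta_t\le2\sum_tX_t+2L,\qquad\sum_tb_t\le2\sum_tY_t+2L.$$

From now on, work on $\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$.

**Counting samples.** Call episode $t$ *stable* if $n_{t+1}(x)=n_t(x)$ for every $x$. Each $n_t(x)$ changes at most $J$ times, so at most $MJ$ episodes are unstable. Each contributes at most one to $\sum_t X_t$ and to $\sum_t Y_t$.

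A stable episode draws from no source with $n_t(x)=0$. Over all stable episodes with $n_t(x)=2^j$, source $x$ is sampled fewer than $2^j$ times, because its count stays in $[2^j,2^{j+1})$.

Put

$$Q=M+HS\min\{1,H\eta\}.$$

Cauchy–Schwarz gives $\mu_{t,x}\le(2J+1)\sum_d4^{-d}\lambda_{t,x,d}$. Hence, by Lemma 6,

$$\begin{aligned}
\sum_tX_t&\le MJ+MJL+H(2J+1)\sum_{j<J}\sum_{d=d_0}^{2J}4^{-d}\sum_x\Lambda_{x,j,d}(\bar V)\\
&\lesssim MJL+HJ^2L\sum_{d=d_0}^{2J}4^{-d}(M+E_d)\ \lesssim\ J^3LQ.
\end{aligned}$$

The last step uses $H\eta^2\le1$ and $4^{-d}E_d=S\min\{1,H2^{-d}\}$.

The same count for $Y_t$ has the additional term $\sum_{x,j}\Lambda_{x,j,d_0}(\bar V)$. This is at most $4JL(M+E_{d_0})$ by Lemma 6, and at most $JLMS$ by (7). Therefore

$$\sum_tY_t\lesssim J^3LQ+JL\min\{MS,E_{d_0}\}.$$

**Combining the bounds.** Substitute into (11). We also have $\operatorname{Regret}(T)/H\le T$, $\min\{T,y\}\le\sqrt{Ty}$ and $J\le2L$. It follows that

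$$\operatorname{Regret}(T)/H\lesssim L^2\Big(\sqrt{QT}+\min\{T,MS,E_{d_0}\}\Big). \tag{12}$$

**Choosing the scale.** Recall that $M\le3SK$.

1. Take $d_0=\lceil\frac12\log_2H\rceil$. Then $Q\le M+HS$ and $E_{d_0}\le4HS$. The bracket in (12) is $O(\sqrt{SKT}+\sqrt{HST})$.
2. If $T\ge H^3S$, take $d_0=\lceil\frac13\log_2(T/S)\rceil$. Then $\eta\le(S/T)^{1/3}\le1/H$, $Q\le M+H^2S\eta$ and $E_{d_0}\le2HS^{2/3}T^{1/3}$. The bracket is $O(\sqrt{SKT}+HS^{2/3}T^{1/3})$. If $T<H^3S$, the first choice already implies this bound.
3. Take $d_0=2J$. Then $H^2\eta\le1$, so $Q\le M+S$. The bracket is $O(\sqrt{SKT}+S^2K)$.

The best choice depends only on $S,K,H,T$, so it can be fixed in advance. This proves the bound.

Finally, the three terms in the minimum are at most $\sqrt{SKT}$ when $K\ge H$, $T\ge SH^6/K^3$ and $T\ge S^3K$, respectively. ∎

*Proof of Corollary 1.* We use the standard conversion from regret to policy identification. Run MOBP with failure probability $\delta/3$, choosing $T$ so that the bound of Theorem 1 is at most $\varepsilon T/4$. The stated number of episodes suffices. When the bound holds, at least half of $\pi_1,\dots,\pi_T$ are $\varepsilon/2$-optimal in the original units.

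Draw $\lceil\log_2(3/\delta)\rceil$ of these policies independently and uniformly. At least one is $\varepsilon/2$-optimal with probability at least $1-\delta/3$. By Hoeffding's inequality, $O(H^2\varepsilon^{-2}\log^2(3/\delta))$ further episodes estimate all their values within $\varepsilon/4$, with probability at least $1-\delta/3$. Return the policy with the largest estimate. ∎

## Appendix E: Proof of the Lower Bound

*Proof of Theorem 2.* First suppose $m\le K/16$. Put $N=S-3$ and

$$\epsilon=\tfrac18\min\{1,\sqrt{NK/T}\}.$$

**Instances.** The states are $s_1$, $N$ test states, and two absorbing states called good and bad. From $s_1$, every outcome leads to a uniformly random test state. At a test state, a click leads to the good state and no click leads to the bad state. Outside the test states, $q\equiv1$. Clicks pay one in the good state and zero elsewhere. A click at a test state is thus worth $H-2\ge H/3$.

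At test state $i$, set

$$q(i,k)=\frac{1+\epsilon\chi_{ik}}{4m},$$

where the $\chi_{ik}$ are independent Bernoulli variables with mean $m/K$. Call arm $k$ *special* at $i$ if $\chi_{ik}=1$.

**Loss of a policy.** Pad the list that $\pi$ shows at step 2 in state $i$ to length $m$, using a fixed rule. This cannot lower its click probability. Call the padded list $A_i$. Let $F_i$ be the number of special arms at $i$, and let $F_i'$ be the number in $A_i$. An optimal list contains $\min\{m,F_i\}$ special arms.

All click probabilities at test states are at most $1/(2m)$. Replacing an ordinary arm by a special one therefore raises the list's click probability by at least

$$\frac{\epsilon}{4m}\Big(1-\frac1{2m}\Big)^{m-1}\ge\frac\epsilon{8m}.$$

Consequently,

$$H\big(V_1^*(s_1)-V_1^\pi(s_1)\big)\ge\frac{H\epsilon}{24mN}\sum_{i=1}^N\big(\min\{m,F_i\}-F_i'\big). \tag{13}$$

The variable $F_i$ has mean $m$ and variance at most $m$. Hence

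$$\mathbb E\min\{m,F_i\}=m-\tfrac12\mathbb E|F_i-m|\ge m/2.$$

**Information about one arm.** Fix $(i,k)$. Let $\mathbb P^0$ and $\mathbb P^1$ be the joint laws of the other $\chi$ variables, the learner's random seed and the observations, given $\chi_{ik}=0$ and $\chi_{ik}=1$. Since $m/K\le1/2$, we have $\mathbb P^0\le2\mathbb P$.

Let $C_{ik}$ be the number of examinations of arm $k$ at $i$. Write $q_0$ and $q_1$ for the ordinary and special click probabilities. One examination contributes relative entropy at most

$$\frac{(q_1-q_0)^2}{q_1(1-q_1)}\le\frac{\epsilon^2}{2m}.$$

The chain rule gives $\mathrm{KL}(\mathbb P^0\|\mathbb P^1)\le\epsilon^2\,\mathbb EC_{ik}/m$. By Pinsker's inequality,

$$\mathbb P^1(k\in A_i)\le2\mathbb P(k\in A_i)+\epsilon\sqrt{\mathbb EC_{ik}/(2m)}.$$

State $i$ is visited at most $T/N$ times in expectation, so $\sum_k\mathbb EC_{ik}\le mT/N$. Multiply the last display by $m/K$, sum over $k$, and apply Cauchy–Schwarz:

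$$\mathbb EF_i'\le\frac mK\Big(2m+\epsilon\sqrt{\frac{KT}{2N}}\Big)\le\frac m4.$$

By (13), the expected loss is at least $H\epsilon/96$. Since $N\ge S/4$, this is the claimed bound.

**Long lists.** If $m>K/16$, start from the instances constructed for list length one. Set $q\equiv1$ at the test states. Let arm $k$ at state $i$ lead to the good state with probability $(1+\epsilon\chi_{ik})/4$, and to the bad state otherwise. Only the first arm of a list is ever examined, so values and observations are equivalent to those of the length-one instances. The same bound follows.

Applying the bound to each $\pi_t$ and summing over $t$ proves the regret statement. ∎
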